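# Near-Optimal RIP Bounds for Modulated Sampling with a Frequency-Hopped Clock

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine, up to logarithmic factors, how many tones can be stably recovered from samples taken at the zero crossings of a modulated clock, as in the Nyquist Folding Receiver. Let $L$ be the frequency deviation of the clock times the observation time. Maleh and Fudge bounded the restricted isometry property (RIP) constant by $\delta_s=O(s/\sqrt L)$, which guarantees recovery of order $\sqrt L$ tones. We show that a randomly frequency-hopped clock with the same deviation satisfies $\delta_s=O(\sqrt{s/L}\,\log L)$ for $s\le L/\log^2L$. It therefore recovers order $L/\log^2L$ tones, and order $L/(\log L\log\log L)$ tones when the bandwidth is a fixed multiple of the deviation. We also prove converse bounds for every narrow-band modulation. They match our RIP estimate to within a factor $\sqrt{\log L}$ for $\log L\le s\le L^{1-\varepsilon}$, and they show that no clock is stable at sparsity $L/(\log L)^{0.44}$.**

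## I. INTRODUCTION

A uniform sampler cannot separate two tones whose frequencies differ by a multiple of the sample rate. The Nyquist Folding Receiver (NYFR) [1] removes this ambiguity by modulating the phase of the sample clock, so that each Nyquist zone leaves a different imprint on the samples. The modulation is narrow-band: the instantaneous rate stays in a band of width $f_{\rm dev}$, usually much smaller than the nominal rate $f_S$. For a window of duration $T_d$ and frequency resolution $f_{\rm res}=1/T_d$, the governing parameter is

$$L=f_{\rm dev}T_d=f_{\rm dev}/f_{\rm res}.$$

Maleh and Fudge [2] analyzed this receiver as a compressive sensing system. Their main theorem gives $\delta_2\le C/\sqrt L$, hence $\delta_s\le Cs/\sqrt L$, and so covers order $\sqrt L$ tones. Jiang, Chen and Tang [3] later studied the RIP of the NYFR through Gershgorin's theorem and extended the analysis to block-sparse signals. Both RIP arguments add up pairwise correlations. We know of no earlier uniform guarantee for a narrow-band clock beyond order $\sqrt L$.

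Nearly linear sparsity is known for other architectures. These include the random demodulator [4] and its constrained version [5], which mix the input with a fast chipping sequence. They also include independent random sampling [6], [7], [8], where the best estimate we know is due to Burstein, Iosevich and Krause [9], and independently jittered sampling [10]. However, independent jitter on the scale of one clock period needs a deviation comparable to $f_S$. The samples of a narrow-band clock remain strongly dependent over about $f_S/f_{\rm dev}$ periods, so these results do not apply directly.

This paper shows that a suitable narrow-band clock reaches sparsity nearly linear in $L$, and that no clock does substantially better. Section II fixes the model. Section III shows that a chirp really does fail at order $\sqrt L$, so the waveform has to change. Section IV introduces the hopped clock and proves that it is, up to constants, at least as good as $L$ independent random samples. Section V contains the main theorem, and Section VI the converse bounds. The longer proofs are in the appendices.

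## II. BACKGROUND INFORMATION

Rescale time so that the window is $[0,1)$. Let $K=f_ST_d$ be the nominal number of samples and $N$ the number of frequency bins. Throughout, $2\le L\le K\le N$ are integers and $\chi(u)=e^{2\pi\mathrm iu}$. The letters $C,c$ denote positive constants, which are absolute unless a subscript shows otherwise.

**Definition 1:** A modulation $\psi:[0,1]\to\mathbb R$ is *admissible* if $|\psi(t)-\psi(t')|\le\frac L2|t-t'|$ for all $t,t'$.

This says that the instantaneous rate of the clock $\sin 2\pi(Kt+\psi(t))$ stays within $f_S\pm f_{\rm dev}/2$ in physical units. The sample times are the rising zero crossings,

$$\mathcal T=\{t\in[0,1):Kt+\psi(t)\in\mathbb Z\}.$$

Let $\mu$ be the measure with mass $1/K$ at each point of $\mathcal T$, and put $\hat\mu(n)=\int\chi(nt)\,d\mu(t)$. For a finite set $Q\subset\mathbb Z$ and a spectrum $x\in\mathbb C^Q$, define

$$p_x(t)=\sum_{n\in Q}x_n\chi(nt),\qquad \Phi_Qx=K^{-1/2}\big(p_x(t)\big)_{t\in\mathcal T}.$$

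Thus $\|\Phi_Qx\|_2^2=\int|p_x|^2d\mu$. The sensing matrix is $\Phi=\Phi_{\{0,\dots,N-1\}}$. This is the model of [2] with exact sample times, and we make no approximation to the pulse train.

The RIP constant $\delta_s(\Phi_Q)$ is the supremum of $\big|\|\Phi_Qx\|_2^2-1\big|$ over $s$-sparse unit vectors. We write $\delta_s=\delta_s(\Phi)$. It controls recovery as follows.

**Theorem 1 (Candès [11]; Zhang [12], in the form of [13, Ch. 6]):** If $\delta_{2s}<\sqrt2-1$, then $\ell_1$ minimization recovers every $s$-sparse $x$ from $\Phi x$. If $\delta_{13s}<1/6$, then so do $12s$ iterations of Orthogonal Matching Pursuit (OMP).

The result we improve is Theorem 4 of [2], together with its consequence (10) there. In our notation it reads as follows.

**Theorem 2 (Maleh and Fudge):** Suppose the spectra of the harmonics $\chi(k\psi)$ satisfy the flatness condition (8) of [2] with a constant $C_0<\sqrt L/2$. Then, in the narrow-band approximation of [2], $\delta_2\le C_0/\sqrt L$ and $\delta_s\le C_0s/\sqrt L$.

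Two facts hold for every admissible clock. First, the phase $Kt+\psi(t)$ increases at a rate between $K/2$ and $3K/2$. So every interval $I\subset[0,1)$ satisfies

$$\tfrac12|I|-\tfrac1K\le\mu(I)\le\tfrac32|I|+\tfrac1K. \tag{1}$$

Second, the function $h=\chi(-\psi)$ satisfies

$$\chi(Kt)=h(t)\ \text{ for }t\in\mathcal T,\qquad |h(t)-h(t')|\le\pi L|t-t'|\ \text{ for all }t,t'. \tag{2}$$

Our lower bounds all use the same pulse. For an integer $1\le R\le K$, let

$$W(u)=\Big|\frac1R\sum_{a=0}^{R-1}\chi(au)\Big|^4=\sum_{|a|<2R}w_a\chi(au).$$

**Lemma 1:** Let $\psi$ be admissible and $t_0\in[1/4,3/4]$.

(a) We have $0\le w_a\le1/R$, and $\frac1{4R^2}\le\sum_{a\equiv b\ (\mathrm{mod}\ R)}w_a^2\le\frac1{R^2}$ for every $b$.

(b) For $t\in[0,1)$, we have $\sum_{\tau=0}^{R-1}W(t-\tau/R)\le1$ and $W(t-t_0)\le C(1+R|t-t_0|)^{-4}$.

(c) For $k=0,1,2$, we have $\int W(t-t_0)|t-t_0|^k\,d\mu(t)\le CR^{-1-k}$.

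(d) If $2\le R\le K/4$, then $\int W(t-t_0)\,d\mu(t)\ge c/R$.

*Proof.* The $w_a$ form the distribution of $a_1+a_2-a_3-a_4$ for independent uniform $a_j\in\{0,\dots,R-1\}$. Each residue class has total weight $1/R$ and at most four members, which gives (a).

For (b), use $W\le\sqrt W$ and the orthogonality identity $\sum_\tau\sqrt{W(t-\tau/R)}=1$. The decay follows from $W(u)\le\min\{1,(2R\,\mathrm{dist}(u,\mathbb Z))^{-4}\}$ and $|t-t_0|\le3\,\mathrm{dist}(t-t_0,\mathbb Z)$.

For (c), sum the decay bound over intervals of length $1/R$, each of mass at most $3/R$ by (1). For (d), use (1) and the bound $W(u)\ge(2/\pi)^4$ for $|u|\le1/(2R)$. □

## III. CHIRPED CLOCKS AND THE SQUARE-ROOT BARRIER

A smoothly modulated clock is almost uniform over a short time. A short pulse therefore aliases almost perfectly.

**Theorem 3:** Let $N\ge2K$, and let $\psi$ be admissible and twice differentiable with $|\psi''|\le S$. Then for $8\le s\le K$,

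$$\delta_s\ge1-C\Big(\frac1s+\frac S{s^2}\Big)^2.$$

*Proof.* Take $R=\lfloor s/8\rfloor$ and write $u=t-1/2$. Let $b$ be $\psi'(1/2)$ rounded toward zero, and let $\zeta=\chi(b/2-\psi(1/2))$. Define $x$ by

$$p_x(t)=\chi(2Rt)\,W(u)\,\big(\chi((K+b)t)-\zeta\big).$$

Since $4R\le K/2\le K+b\le3K/2$, the two groups of frequencies are disjoint and lie in $[0,2K)$. So $x$ is $s$-sparse, and $\|x\|_2^2\ge1/(2R)$ by Lemma 1(a).

On $\mathcal T$, the last factor has modulus at most $2\pi(|u|+Su^2/2)$, by (2) and Taylor's theorem. Lemma 1(b) then gives $|p_x|^2\le C(R^{-1}+SR^{-2})^2W(u)$ on $\mathcal T$. Integrating with Lemma 1(c) finishes the proof. □

One linear sweep across the band has $S=L$, and a sinusoid with a fixed number of periods has $S=O(L)$. For these clocks $\delta_s\to1$ when $s/\sqrt L\to\infty$, so no sharper analysis can improve the order $\sqrt L$.

## IV. HOPPED CLOCKS AND RANDOM SAMPLING

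**Definition 2:** Let $I_j=[(j-1)/L,\,j/L)$ for $1\le j\le L$. Draw $\psi(0)$ uniformly from $[0,1)$ and $\xi_1,\dots,\xi_L$ uniformly from $[-1/2,1/2)$, all independently. The *hopped clock* has the continuous modulation $\psi$ with slope $L\xi_j$ on $I_j$.

This clock is always admissible. Every $1/f_{\rm dev}$ seconds it moves, with continuous phase, to a new rate chosen uniformly in the allowed band. On $I_j$ it samples uniformly at rate $K_j=K+L\xi_j$. The dwell time is just long enough for one hop to randomize the phase completely.

Fix a finite $Q\subset\mathbb Z$ and any nonempty set $\Sigma$ of unit vectors in $\mathbb C^Q$. Let $M(t)$ be the Hermitian matrix with $x^*M(t)x=|p_x(t)|^2$. For a random Hermitian matrix $A$ and $q\ge1$, put

$$[A]_q=\Big(\mathbb E\sup_{x\in\Sigma}|x^*Ax|^q\Big)^{1/q}.$$

Below, $\epsilon_1,\epsilon_2,\dots$ are independent uniform signs, independent of everything else.

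**Theorem 4:** Let $\sigma_1,\dots,\sigma_L$ be independent and uniform on $[0,1)$, and let $\Psi x=L^{-1/2}(p_x(\sigma_j))_{j\le L}$. The hopped clock satisfies

$$[\Phi_Q^*\Phi_Q-\mathrm{Id}]_q\le\frac{24}L\Big[\sum_{j=1}^L\epsilon_jM(\sigma_j)\Big]_q\le48\,[\Psi^*\Psi-\mathrm{Id}]_q+24\sqrt{q/L}. \tag{3}$$

*Proof.* Conditional expectation does not increase $[\cdot]_q$. In particular, neither does deleting terms from a sum with random signs, if the deleted set is independent of the signs. We also use the symmetrization inequalities [14, Lemma 6.3]: for independent centered $A_j$, the quantities $[\sum A_j]_q$ and $[\sum\epsilon_jA_j]_q$ are within a factor 2 of each other. The same argument gives $[\sum(A_j-\mathbb EA_j)]_q\le2[\sum\epsilon_jA_j]_q$ without centering.

*Step 1: independence and mean.* Let $U_j=\psi(j/L)\bmod1$. Given $U_0,\dots,U_{j-1}$, the variable $U_j=U_{j-1}+\xi_j\bmod1$ is uniform. Hence $U_0,\dots,U_L$ are independent.

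The pair $(U_{j-1},U_j)$ determines $\xi_j$ and the samples in $I_j$. So the matrices $Y_j=\int_{I_j}M\,d\mu$ with $j$ odd are independent, and so are those with $j$ even.

Given $\xi_j$, the samples in $I_j$ are the points of a uniformly shifted lattice of spacing $1/K_j$. Since $\mathbb EK_j=K$, the mean of $\mu$ is exactly Lebesgue measure. Therefore

$$\Phi_Q^*\Phi_Q-\mathrm{Id}=\sum_j(Y_j-\mathbb EY_j).$$

*Step 2: one sample per hop.* By (1), $\mu(I_j)\le3/L$. Given $\psi$, and independently for each $j$, select at most one sample in $I_j$, each sample having probability $L/(3K)$. Let $Z_j$ be the value of $M$ at the selected point, or $0$ if there is none. Then $\mathbb E(Z_j\mid\psi)=LY_j/3$.

Let $\mathcal J$ be the set of odd indices or the set of even indices. By Step 1, $(Z_j)_{j\in\mathcal J}$ has the law of $(\beta_jM(\tau_j))_{j\in\mathcal J}$. Here $\tau_j$ is uniform on $I_j$, $\beta_j$ is Bernoulli$(1/3)$, and all these variables are independent. Thus

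$$\Big[\sum_{\mathcal J}(Y_j-\mathbb EY_j)\Big]_q\le2\Big[\sum_{\mathcal J}\epsilon_jY_j\Big]_q\le\frac6L\Big[\sum_{\mathcal J}\epsilon_jZ_j\Big]_q\le\frac6L\Big[\sum_{j=1}^L\epsilon_jM(\tau_j)\Big]_q.$$

*Step 3: passing to independent uniform samples.* In $\sum\epsilon_jM(\sigma_j)$, keep only the point of lowest index in each occupied interval. The result has the law of $\sum o_j\epsilon_jM(\tau_j)$, where the vector of occupancy indicators $o_j$ is independent of the signs and of the $\tau_j$. Each $o_j$ has mean $1-(1-1/L)^L\ge1/2$. Averaging over the indicators gives

$$\Big[\sum\epsilon_jM(\tau_j)\Big]_q\le2\Big[\sum\epsilon_jM(\sigma_j)\Big]_q.$$

Adding the two parity classes proves the first inequality in (3). For the second, write $M=(M-\mathrm{Id})+\mathrm{Id}$. Apply symmetrization to the first part and Khintchine's bound $\|\sum\epsilon_j\|_{L^q}\le\sqrt{qL}$ to the second. □

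Since $\Sigma$ is arbitrary, Theorem 4 transfers moment bounds for random Fourier sampling to the hopped clock in any signal model, including the block-sparse model of [3].

## V. RIP ANALYSIS OF THE HOPPED CLOCK

Theorem 4 leads to bounds involving $\log N$, whereas Theorem 2 involves only $s$ and $L$. We remove this dependence by showing that tones in very distant Nyquist zones alias during only a bounded number of hops. This gives our main result, which is proved in Appendix 1.

**Theorem 5:** Let $\kappa\ge1$ and $2\le L\le K\le N\le K^\kappa$. With probability at least $1-C_\kappa L^{-2}$, the hopped clock satisfies, for all $1\le s\le L$,

$$\delta_s\le C_\kappa(\eta_s+\eta_s^2),\qquad \eta_s^2=\frac{s\log L}{L}\,\min\Big\{\log L,\ \log\frac{eN}s\Big\}. \tag{4}$$

In particular, for $s\le L/\log^2L$ in this range,

$$\delta_s\le C_\kappa\sqrt{\frac{s\,f_{\rm res}}{f_{\rm dev}}}\ \log\frac{f_{\rm dev}}{f_{\rm res}}. \tag{5}$$

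The factor $s$ in Theorem 2 is thus replaced by $\sqrt s\log L$. No flatness hypothesis is needed, and the ratio $f_{\rm dev}/f_S$ may be arbitrarily small. Some restriction on $N$ is unavoidable: by Dirichlet's approximation theorem, any sample set has two almost identical columns once $N$ is large enough.

**Corollary 1:** On the event of Theorem 5, both algorithms in Theorem 1 recover every signal with

$$s\le c_\kappa\,\frac{L}{\log^2L}$$

bin-centered tones, whatever their locations and amplitudes. If $L\ge16$ and $N\le AL$, then with probability at least $1-C_AL^{-2}$ they do so for

$$s\le c_A\,\frac{L}{\log L\,\log\log L}.$$

*Proof.* It suffices to make $\eta_{13s}$ smaller than a suitable constant. The first claim is then immediate. For the second, take $\kappa=1+\log_2A$. The function $s\log(eAL/s)$ increases for $s\le L$. So $13s\le bL/(\log L\log\log L)$ with $0<b<1$ implies $\eta_{13s}^2\le b(2+\log(eA/b))$, which tends to zero with $b$. □

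The second case describes a fixed receiver and a growing window, since $N/L$ is the input bandwidth divided by $f_{\rm dev}$.

## VI. LIMITS OF ARBITRARY MODULATIONS

The next two theorems hold for every admissible clock, random or deterministic. Their proofs are in Appendices 3 and 4.

**Theorem 6:** There are absolute constants $c_0,c>0$ such that if $L\le c_0K$ and $N\ge2K$, then every admissible clock satisfies

$$\delta_s\ge c\sqrt{\frac{s\,\min\{s,\ \log(eL/s)\}}{L}}\qquad(2\le s\le L). \tag{6}$$

For $s\le\log L$, the right side has order $s/\sqrt L$. So the estimate of Maleh and Fudge cannot be improved for very few tones. For fixed $\varepsilon>0$, large $L$ and $\log L\le s\le L^{1-\varepsilon}$, Theorems 5 and 6 together give

$$c_\varepsilon\sqrt{\frac{s\log L}L}\ \le\ \inf_{\psi\ \rm admissible}\delta_s\ \le\ C_\kappa\sqrt{\frac{s\log^2L}{L}}.$$

Inequality (6) still allows a small RIP constant at sparsity proportional to $L$, as for a Gaussian matrix with $L$ rows and $O(L)$ columns. No clock achieves this.

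**Theorem 7:** Let $0<\varepsilon<1$ and $0<\gamma<\log_2e-1=0.4426\ldots$. Suppose $L_0(\varepsilon,\gamma)\le L\le c_\varepsilon K$ and $N\ge2K$. Then for every admissible clock there is a nonzero spectrum $x$ with at most $L/(\log L)^\gamma$ tones such that

$$\|\Phi x\|_2\le\varepsilon\|x\|_2.$$

Noise of relative size $\varepsilon$ can erase this signal completely, whatever algorithm is used. Some power of $\log L$ must therefore be lost in any guarantee of stable recovery.

## VII. CONCLUSION

For a narrow-band clock with $2K\le N\le K^\kappa$, the largest achievable RIP order is $f_{\rm dev}T_d$ up to logarithmic factors. Random frequency hopping attains it, while a linear sweep attains at most its square root. For a fixed receiver with sufficiently small relative deviation, the best order lies between constant multiples of $L/(\log L\log\log L)$ and $L/(\log L)^{0.44}$.

The exact power of the logarithm remains undetermined. Our clock is random rather than explicit, and the constants have not been optimized, so the results describe scaling and are not numerical design rules.

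## APPENDIX 1: PROOF OF THEOREM 5

We use the following estimate, which is proved in Appendix 2.

**Lemma 2:** Fix points $t_1,\dots,t_L$, a finite $Q\subset\mathbb Z$ and $1\le s\le|Q|$. Let $\Sigma$ be the set of $s$-sparse unit vectors in $\mathbb C^Q$. Put $H=\log(e|Q|/s)$ and $V=\sup_{x\in\Sigma}\sum_j|p_x(t_j)|^2$. Then for $q\ge1$,

$$\Big[\sum_j\epsilon_jM(t_j)\Big]_q\le C\sqrt{sV(H\log L+q)}.$$

*A. A fixed frequency set.* Take $q=3\log L$, and set

$$\eta^2=\frac{sH\log L}L,\qquad X=\frac1L\Big[\sum_j\epsilon_jM(\sigma_j)\Big]_q.$$

For the random points $t_j=\sigma_j$, symmetrization gives $\|V/L\|_{L^q}\le1+2X$. Applying Lemma 2 conditionally on these points gives $X\le C\eta\sqrt{1+2X}$, and hence $X\le C(\eta+\eta^2)$.

By (3) and Markov's inequality, $\delta_s(\Phi_Q)\le24eX$ except with probability $e^{-q}=L^{-3}$. So for each fixed $Q$ with $|Q|\ge L$, with probability at least $1-L^{-2}$,

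$$\delta_s(\Phi_Q)\le C(\eta+\eta^2),\qquad\eta^2=\frac{s\log L}L\log\frac{e|Q|}s,\qquad\text{for all }s\le L. \tag{7}$$

If $K<L^6$, then $\log(eN/s)\le C_\kappa\log L$, and (7) with $Q=\{0,\dots,N-1\}$ proves the theorem. From now on assume $K\ge L^6$.

*B. Distant tones are almost orthogonal.* Put $r=2\lceil\kappa\rceil+8$ and

$$\mathcal D=\{mK+a:\ m,a\in\mathbb Z,\ |m|\le L^3,\ |a|\le L^4\}.$$

We claim that with probability at least $1-C_\kappa L^{-2}$,

$$|\hat\mu(n)|\le\frac{3r+1}L\qquad\text{for all }|n|<N\text{ with }n\notin\mathcal D. \tag{8}$$

By conjugation we may take $n>0$. Say that hop $j$ *resonates* with $n$ if $|n-mK_j|\le L^2$ for some integer $m$.

If hop $j$ does not resonate, then $\mathrm{dist}(n/K_j,\mathbb Z)>L^2/K_j$. Its contribution to $\hat\mu(n)$ is then a geometric sum of modulus at most $K_j/(2KL^2)\le L^{-2}$. A resonant hop contributes at most $3/L$. So it suffices to show that, with the stated probability, no $n\notin\mathcal D$ with $0<n<N$ has more than $r$ resonant hops.

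A resonance with $|m|\le L^3$ gives $|n-mK|\le L^2+L^4/2\le L^4$, so that $n\in\mathcal D$. The relevant resonances therefore have $L^3<m\le4N/K$, and they satisfy $n\ge mK/4$.

For fixed $n>0$, the variable $n/K_j$ lies in an interval of length at most $4nL/K^2$ and has density at most $9K^2/(4nL)$. Resonance places it within $2L^2/K$ of an integer. Hence

$$\mathbb P(\text{hop }j\text{ resonates with }n)\le C\Big(\frac{L^2}K+\frac{KL}n\Big).$$

Now choose one hop $j_0$ and its integer $m$, and condition on $\xi_{j_0}$. At most $3L^2$ integers $n$ lie within $L^2$ of $mK_{j_0}$. There are at most $L^r$ choices of $r$ further hops, and their rates are independent of each other and of $\xi_{j_0}$. The failure probability is thus at most

$$3L^3\sum_{L^3<m\le4N/K}C^r\Big(\frac{L^3}K+\frac{L^2}m\Big)^r\le C_\kappa L^3\big(K^{\kappa-r/2}+L^{3-r}\big)\le C_\kappa L^{-2}.$$

Here we used $L^3/K\le K^{-1/2}$. This proves (8).

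*C. Localization.* Let

$$Q=\{mK+a:\ m,a\in\mathbb Z,\ |m|\le L^4,\ |a|\le L^5\},$$

so that $L\le|Q|\le9L^9$. Assume (8), and assume (7) for this $Q$.

Let $x\in\mathbb C^N$ be an $s$-sparse unit vector with $s\le L$. Join two frequencies in its support when their difference lies in $\mathcal D$, and split $x=\sum_lx^{(l)}$ according to the connected components. A path in a component needs fewer than $L$ edges, so each component lies in a translate of $Q$.

Translating a spectrum does not change $|p_x|$. Hence (7) applies to each $x^{(l)}$, while (8) bounds the Gram entries between different components. This gives

$$\big|\|\Phi x\|_2^2-1\big|\le\delta_s(\Phi_Q)\sum_l\|x^{(l)}\|_2^2+\frac{3r+1}L\|x\|_1^2\le\delta_s(\Phi_Q)+\frac{(3r+1)s}L.$$

Finally, $\log(e|Q|/s)\le C\log L$, and the minimum in (4) equals $\log L$ because $N\ge L^6$. This proves (4). For (5), note that $\eta_s\le\sqrt{s/L}\,\log L\le1$. □

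## APPENDIX 2: PROOF OF LEMMA 2

The lemma is a variant of the estimate of Burstein, Iosevich and Krause [9]. The idea of paying for corrections at all amplitude levels from a single potential is theirs, and the decomposition into levels goes back to Bourgain [15] and to Haviv and Regev [7]. We add a contraction step within each level, because (5) requires the right dependence on a small distortion.

*A. Preliminaries.* Let $r=H+1\ge2$, with conjugate exponent $r'$. Write $p_x(t_j)=\langle x,a_j\rangle$, where $a_j$ has unimodular entries. Put $\Gamma=(r-1)|Q|^{2/r}=(r-1)\|a_j\|_r^2$. For $x\in\Sigma$, Hölder's inequality gives

$$\Gamma\|x\|_{r'}^2\le sH(|Q|/s)^{2/r}\le e^2sH. \tag{9}$$

Regard $F(z)=\frac12\|z\|_r^2$ as a function on a real vector space. Away from the origin, its second derivative in direction $w$ is at most $(r-1)\|w\|_r^2$, by differentiation and Hölder's inequality. This gives the standard smoothness bound

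$$F(z+w)\le F(z)+\mathrm{Re}\langle\nabla F(z),w\rangle+\tfrac{r-1}2\|w\|_r^2. \tag{10}$$

By induction, (10) yields $\mathbb E\|\sum_{j\in E}\epsilon_ja_j\|_r^2\le\Gamma|E|$ for each fixed index set $E$. With (9), we obtain

$$\mathbb E\sup_{x\in\Sigma}\Big|\sum_{j\in E}\epsilon_jp_x(t_j)\Big|\le e\sqrt{sH|E|}. \tag{11}$$

*B. Encoding the levels.* Let $u_k=2^{-k}\sqrt s$ for $1\le k\le k_0=\lceil\log_4L\rceil$. Given $x\in\Sigma$, start from $z=0$ and run stages $k=1,\dots,k_0$.

In stage $k$, repeat the following step as long as some $j$ has $|\langle x-\nabla F(z),a_j\rangle|>u_k$. Choose such a $j$ and a $\zeta\in\{\pm1,\pm\mathrm i\}$ with $\mathrm{Re}\langle x-\nabla F(z),\zeta a_j\rangle\ge u_k/2$, breaking ties by a fixed rule. Then add $u_k\zeta a_j/(2\Gamma)$ to $z$.

By (10), each step lowers $F(z)-\mathrm{Re}\langle x,z\rangle$ by at least $u_k^2/(8\Gamma)$. This potential starts at $0$ and is never below $-\frac12\|x\|_{r'}^2$. So every stage ends, and by (9) the numbers $n_k$ of steps satisfy

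$$\sum_kn_ku_k^2\le4e^2sH.$$

Let $z_k$ be the value of $z$ after stage $k$. Let $E_k$ consist of the indices $j\notin E_1\cup\dots\cup E_{k-1}$ with $|\langle\nabla F(z_k),a_j\rangle|>2u_k$. The stopping rules of stages $k$ and $k-1$ give

$$u_k<|p_x(t_j)|\le6u_k\quad(j\in E_k),\qquad\text{hence}\qquad\sum_ku_k^2|E_k|\le V. \tag{12}$$

For $k=1$, the upper bound comes instead from $|p_x|\le\sqrt s$.

An index in no $E_k$ has $|p_x(t_j)|\le3u_{k_0}$. Such indices carry total energy at most $9s\le9\sqrt{sV}$. Here $V\ge s$ because $s$ tones can be aligned at $t_1$.

Record each step by the letter $(j,\zeta)$, and the end of each stage by a stop mark. The record through stage $k$ is a word of length $\ell_k=k+n_1+\dots+n_k$ in an alphabet of $4L+1$ letters. It determines $k$ and $E_k$ without reference to $x$. Summing geometric series gives

$$\sum_ku_k^2\ell_k\le\tfrac43\sum_ku_k^2(1+n_k)\le CsH. \tag{13}$$

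*C. Summing the levels.* Fix a word that arises in this way, with stage $k$, set $E$ and length $\ell$. Let $g(y)=\min\{y^2,36u_k^2\}$ and

$$Z=\sup_{x\in\Sigma}\Big|\sum_{j\in E}\epsilon_j\big(g(\mathrm{Re}\,p_x(t_j))+g(\mathrm{Im}\,p_x(t_j))\big)\Big|.$$

The contraction principle [14, Thm. 4.12] states that $\mathbb E\sup_y|\sum\epsilon_jg(y_j)|\le2\,\mathrm{Lip}(g)\,\mathbb E\sup_y|\sum\epsilon_jy_j|$ when $g(0)=0$, with $y$ ranging over any bounded set of real vectors. With (11), it gives $\mathbb EZ\le Cu_k\sqrt{sH|E|}$.

Changing one sign changes $Z$ by at most $144u_k^2$. By the bounded differences inequality, for $v>0$,

$$Z\le Cu_k\sqrt{sH|E|}+Cu_k^2\sqrt{|E|(\ell\log L+v)}$$

except with probability $e^{-v}(8L+2)^{-\ell}$. There are at most $(4L+1)^\ell$ words of length $\ell$, so these bounds hold for all words with probability at least $1-e^{-v}$.

On that event, take any $x\in\Sigma$. By (12), the truncation in $g$ is inactive on its sets $E_k$. The Cauchy–Schwarz inequality, (12) and (13) give

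$$\begin{aligned}\Big|\sum_j\epsilon_j|p_x(t_j)|^2\Big|&\le9\sqrt{sV}+C\sum_k\sqrt{u_k^2|E_k|}\ \sqrt{sH+u_k^2\ell_k\log L+u_k^2v}\\&\le C\sqrt{sV(H\log L+v)}.\end{aligned}$$

Integrating this tail bound proves the lemma. □

## APPENDIX 3: PROOF OF THEOREM 6

We first show that a fixed amount of aliased energy falls in $O(L)$ bins. We then find a block of the Gram matrix with aligned entries, using the counting argument of Kővári, Sós and Turán [16]. A related link between the RIP and Ramsey theory appears in [17].

*A. Aliased energy.* Let $R=\Lambda L$, where $\Lambda$ is a large absolute integer. Take $c_0=1/(8\Lambda)$, so that $R\le K/8$. Put $y_a=\hat\mu(K+a)$. For $t\in[1/4,3/4]$, (2) and Lemma 1(c),(d) give

$$\Big|\sum_aw_ay_a\chi(-at)\Big|=\Big|\int W(\tau-t)h(\tau)\,d\mu(\tau)\Big|\ge\frac cR-\frac{CL}{R^2}\ge\frac c{2R},$$

once $\Lambda$ is large enough. Square and integrate over $t$. Parseval's identity and $w_a\le1/R$ yield

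$$\sum_{|a|<2R}|y_a|^2\ge c_1$$

for an absolute constant $c_1>0$.

*B. Many aligned coefficients.* If $x,x'$ are unit vectors with disjoint supports of total size at most $s$, then

$$|\langle\Phi x,\Phi x'\rangle|\le\delta_s. \tag{14}$$

Let $v_1\ge v_2\ge\cdots$ be the numbers $|y_a|^2$, $|a|<2R$, in decreasing order and padded with zeros. Apply (14) to the frequency $0$ and $s-1$ of the frequencies $K+a$. This gives $\sum_{k<s}v_k\le\delta_s^2$, and therefore $\sum_{k\le8s}v_k\le16\delta_s^2$.

If $16\delta_s^2\ge c_1/2$, then (6) follows from $s\log(eL/s)\le L$. Otherwise $\sum_{k>8s}v_k>c_1/2$. Since $\sum_{k\le4R}k^{-1/2}\le4\sqrt R$, some $k$ with $8s<k<4R$ has $v_k\ge c_1/(8\sqrt{Rk})$.

At least a quarter of the $k$ largest $y_a$ lie in one quadrant. Call their index set $E$, and put $\alpha=|E|/(8R)\le1/2$. Then $|E|\ge2s$ and $k\le32\alpha R$. So there is a unimodular $\zeta$ with

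$$\mathrm{Re}(\zeta y_a)\ge c\,\alpha^{-1/4}L^{-1/2}\qquad(a\in E). \tag{15}$$

*C. An aligned block.* Join the integers $n\in[0,4R)$ and $b\in[-2R,6R)$ in a bipartite graph when $b-n\in E$. Every $n$ has degree $|E|$, so the degrees $d_b$ have average $|E|/2$. Let

$$r=\min\Big\{\Big\lfloor\frac s2\Big\rfloor,\ \Big\lfloor\frac{\log(8R/s)}{\log(2/\alpha)}\Big\rfloor\Big\}.$$

Since $|E|\ge2s$, we have $1\le r\le|E|/4$. By convexity, the mean number of common neighbors of a uniformly random $r$-subset of $[0,4R)$ is

$$\sum_b\frac{\binom{d_b}r}{\binom{4R}r}\ge\sum_b\Big(\frac{(d_b-r)_+}{4R}\Big)^r\ge8R\Big(\frac\alpha2\Big)^r\ge s.$$

Hence there are vertex sets $A$ and $B$ on the two sides with $|A|=r$, $|B|=s-r$ and $B-A\subset E$.

The frequency sets $A$ and $K+B$ are disjoint and lie in $[0,2K)$. The Gram entries between them are the numbers $y_{b-n}$. Apply (14) to their normalized indicator vectors and use (15), to get

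$$\delta_s^2\ge c\,\frac{r(s-r)}{\sqrt\alpha\,L}.$$

Now $s-r\ge s/2$ and $\alpha^{-1/2}\ge\max\{1,\,c\log(2/\alpha)\}$. So $r/\sqrt\alpha\ge c\min\{s,\log(eL/s)\}$, which proves (6). □

## APPENDIX 4: PROOF OF THEOREM 7

We place pulses at times where the clock has almost the same phase offset. If these times form a Hilbert cube, the power spectrum of the pulse train is a Riesz product, which concentrates on few bins. The cube comes from the usual proof of Szemerédi's cube lemma [18]. An analogous obstruction for the Walsh system, based on subspaces, is due to Bourgain (see [19]).

*A. Parameters.* Fix $\gamma'$ with $\gamma<\gamma'<\log_2e-1$. Let $m(\lambda)=\int_0^1(1+\cos2\pi u)^\lambda du$. The expansion

$$\log(1+\cos2\pi u)=-\log2+2\sum_{k\ge1}\frac{(-1)^{k+1}}k\cos2\pi ku$$

shows that $m'(1)=1-\log2>\gamma'\log2$. Since $m(1)=1$, some $\lambda\in(0,1)$ satisfies $2^{\gamma'(1-\lambda)}m(\lambda)<1$. By uniform approximation, there is a real trigonometric polynomial $P$, of degree $J\ge1$, such that

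$$P(u)\ge(1+\cos2\pi u)^\lambda,\qquad\omega:=2^{\gamma'(1-\lambda)}\int_0^1P<1. \tag{16}$$

These choices depend only on $\gamma$.

Let $\theta$ be a small absolute multiple of $\varepsilon$. Choose a prime $R\in[L/\theta,3L/\theta]$, and take $c_\varepsilon=\theta/12$, so that $4R\le K$. Throughout, $L$ is large in terms of $\varepsilon$ and $\gamma$.

Cover the unit circle by at most $8/\theta$ arcs of length $\theta$. By pigeonholing, there are a unimodular $\zeta$ and a set $E_0$ of at least $\theta R/24$ integers in $[R/4,3R/4]$ with

$$|h(\tau/R)-\zeta|\le\theta\qquad(\tau\in E_0). \tag{17}$$

*B. A cube without short relations.* Regard $E_0$ as a subset of $\mathbb Z_R$. Put $\beta=\theta/48$, and let $d$ be the largest integer with $\beta^{2^d}\ge R^{-1/2}$. Then $2^d$ is comparable to $\log L$, with constants depending on $\varepsilon$. For large $L$ we therefore have $J<R$ and $(2J+1)^d\le\sqrt R$.

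We choose $\tau_1,\dots,\tau_d\in\mathbb Z_R$ in turn, with two requirements. The sets $E_j=E_{j-1}\cap(E_{j-1}-\tau_j)$ must satisfy $|E_j|\ge2R\beta^{2^j}$. Also,

$$\sum_jk_j\tau_j\ne0\ \text{ in }\mathbb Z_R\quad\text{for all integers }|k_j|\le J\text{ that are not all zero}. \tag{18}$$

At step $j$, condition (18) excludes at most $(2J+1)^j\le\sqrt R\le|E_{j-1}|/2$ values, since $R$ is prime. On the other hand,

$$\sum_{\tau\in\mathbb Z_R}|E_{j-1}\cap(E_{j-1}-\tau)|=|E_{j-1}|^2.$$

The excluded values account for at most half of this sum. So some allowed $\tau_j$ gives $|E_j|\ge|E_{j-1}|^2/(2R)$, as required.

Pick $\tau_0\in E_d$. The $2^d$ sums $\tau_0+\sum_{j\in B}\tau_j$, for $B\subset\{1,\dots,d\}$, are distinct and lie in $E_0$. Let $\mathcal C$ be the set of their representatives in $[R/4,3R/4]$.

*C. The pulse train.* Define

$$g(t)=\sum_{\tau\in\mathcal C}W(t-\tau/R),\qquad\rho(a)=\prod_{j=1}^d\Big(1+\cos\frac{2\pi a\tau_j}R\Big).$$

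The $a$th Fourier coefficient of $g$ has squared modulus $2^dw_a^2\rho(a)$. Write $\mathbb E_a$ for the average over $\mathbb Z_R$, and $\|\cdot\|_2$ for the norm of $L^2[0,1]$. Expanding the products and using (18) gives

$$\mathbb E_a\rho(a)=1,\qquad\mathbb E_a\prod_jP(a\tau_j/R)=\Big(\int_0^1P\Big)^d. \tag{19}$$

By Lemma 1(a), $\|g\|_2^2\ge2^d/(4R)$. By Lemma 1(b), $0\le g\le1$, so $g^2\le g$. Using (2), (17) and Lemma 1(c), we get

$$\int g^2|h-\zeta|^2d\mu\le\sum_{\tau\in\mathcal C}\int W(t-\tau/R)\big(\theta+\pi L|t-\tau/R|\big)^2d\mu(t)\le C\theta^2\|g\|_2^2. \tag{20}$$

*D. Truncating the spectrum.* Let $\Theta=2^{\gamma'd}$. Form $g_1$ by keeping only the Fourier coefficients of $g$ with $\rho(a)>\Theta$. By (19) and Markov's inequality, $g_1$ has at most $4R/\Theta$ frequencies.

Let $f=g-g_1$. Lemma 1(a), (16) and (19) give

$$\|f\|_2^2\le\frac{2^d}R\,\mathbb E_a\big(\rho\,1_{\rho\le\Theta}\big)\le\frac{2^d}R\,\Theta^{1-\lambda}\,\mathbb E_a\rho^\lambda\le4\omega^d\|g\|_2^2. \tag{21}$$

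The sampled energy of $f$ is also small, by Gallagher's large sieve argument. Divide $[0,1)$ into intervals $I$ of length $1/K$. Each has $\mu(I)\le3/K$, and

$$\sup_I|f|^2\le K\int_I|f|^2+2\int_I|ff'|.$$

The frequencies of $f$ have modulus at most $K$, so $\|f'\|_2\le2\pi K\|f\|_2$. Summing over the intervals gives $\int|f|^2d\mu\le C\|f\|_2^2$.

Finally, define $x$ by

$$p_x(t)=\chi(2Rt)\,g_1(t)\,\big(\chi(Kt)-\zeta\big).$$

Since $4R\le K$, its two groups of frequencies are disjoint and lie in $[0,2K)$. As $d\to\infty$ with $L$, (21) gives $\|x\|_2=\sqrt2\|g_1\|_2\ge\|g\|_2>0$ for large $L$. By (2), (20) and (21),

$$\|\Phi x\|_2=\|g_1(h-\zeta)\|_{L^2(\mu)}\le C(\theta+\omega^{d/2})\|x\|_2\le\varepsilon\|x\|_2.$$

The number of tones is at most $8R/\Theta\le C_\varepsilon L/(\log L)^{\gamma'}$, which is below $L/(\log L)^\gamma$ for large $L$. □
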